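# Sharp Tuning Thresholds for Selecting a Mixed Copula via Penalized Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual condition for selecting the components of a mixed copula with the SCAD penalty is that the tuning parameter satisfy $\gamma_T\to0$ and $\sqrt T\gamma_T\to\infty$. We show that this condition is insufficient and find the threshold that replaces it. We consider iid data from a fixed, identifiable mixture with nonsingular information. The candidates come from finitely many smooth families with compact parameter sets and logarithmic growth bounds. Their number is arbitrary, and the margins are either parametric or estimated by ranks. For $\gamma_T=T^{-\nu}$ with $0<\nu<1/2$, the global maximizer has the oracle property if $\nu<1-1/q^*$ and lacks it if $\nu>1-1/q^*$. Here $q^*$ is the moment index of the ratios of the superfluous densities to the true density. We compute the threshold in the bivariate Gaussian–Clayton–Gumbel–Frank model when the truth is a single copula and a Frank candidate is superfluous. For a Gaussian truth with correlation above $1/2$, we also obtain the limiting probability of correct selection. A capped penalty with fixed slope has the oracle property whatever the value of $q^*$.

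KEY WORDS: Boundary and unidentified parameters; Global maximizer; Infinite Fisher information; Oracle property; Ranks; SCAD; Stable law.

## 1. INTRODUCTION

A single parametric copula imposes one pattern of tail dependence. A mixture of several families lets the data choose among patterns, and Hu (2006) used such mixtures to describe the comovement of stock markets. The analyst must then decide which components to keep.

Cai and Wang (2014) proposed to apply the SCAD penalty of Fan and Li (2001) to the mixing weights. Their main theorem asserts that, when $\gamma_T\to0$ and $\sqrt T\gamma_T\to\infty$, a root-$T$ consistent local maximizer sets all superfluous weights to zero, and it gives the limit law of the other parameters. Yang et al. (2022) and Liu et al. (2022) extended the method to time-varying and conditional mixtures. Fermanian and Poignard (2024) developed a general oracle theory for rank-based copula estimators, including diverging dimension. Their fixed-dimension theorem uses essentially the same tuning range.

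The theorems of Cai and Wang and of Fermanian and Poignard require a finite, positive definite information matrix for the whole working model. This fails in two ways. First, the score for the dependence parameter of a component with zero weight vanishes identically, so the matrix is singular. Second, the score for a zero weight is a ratio of copula densities minus one, and it often has infinite variance. The second failure changes the conclusion.

This article makes three contributions, under the compactness, smoothness and identifiability conditions of Section 4.1.

The first is a criterion for the oracle property of the *global* maximizer. Under a lower bound on the height of the penalty, selection succeeds or fails according to whether an explicit empirical process lies below or above $\gamma_T$. The criterion is the same for parametric margins and for ranks. It needs no information matrix for the superfluous components and permits repeated families. For $\gamma_T=T^{-\nu}$ with $0<\nu<1/2$, it places no restriction on the number of candidates. Nonparametric margins and a growing number of candidates were both left open by Cai and Wang.

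The second is the evaluation of the threshold. In the four-family model of Cai and Wang, a Clayton truth with parameter 5 has critical exponent $1/6$ instead of $1/2$. For a Gaussian truth with correlation $\rho>1/2$, a tuning sequence in the usual range gives the oracle property if and only if $T^{1-\rho}(\log T)^{\rho/2}\gamma_T\to\infty$.

The third is a remedy. Separating the slope of the penalty from its width gives the oracle property without knowledge of the tails.

Several ingredients have precedents. The empirical process in our criterion is the directional derivative of Lindsay (1983). Infinite information in mixtures was studied by Li, Chen, and Marriott (2009). Closest to our Gaussian example, Battey, McCullagh, and Xiang (2024) used stable laws to analyze the unpenalized weight in a mixture of two known densities. Huang, Peng, and Zhang (2017) argued informally that ordinary penalties on weights are too weak in Gaussian mixtures, and they studied local maximizers under a steeper penalty. Our remedy is related to theirs and to the information criteria of Keribin (2000) and Gassiat and van Handel (2013). Global oracle results in regression are given by Kim and Kwon (2012). Liu (2026) used a logarithmic envelope to prove consistency for rank-based copula mixtures and proved finite linear independence of the four families. We need a version of the latter that includes derivatives, and we prove it below.

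Section 2 describes the model and Section 3 the estimator. Section 4 states the general results, Section 5 treats the four families, and Section 6 concludes. All proofs are in the appendices.

## 2. A REVIEW OF MIXED COPULAS

Let $X_1,\dots,X_T\in\mathbb R^p$ have continuous margins $F_{0j}$, and put $U_{tj}=F_{0j}(X_{tj})$. Fix finitely many families of positive copula densities. Each is indexed by a parameter $\theta$ in a compact box, which may be a single point. Let $\Xi$ be the disjoint union of the boxes. A point $\xi\in\Xi$ specifies a family and a value of $\theta$, and hence a density $c_\xi$.

The working model is
$$\sum_{k=1}^{s_T}\lambda_kc_{\xi_k},\qquad \lambda_k\ge0,\quad \sum_k\lambda_k=1 .$$
Each position $k$ is assigned a family in advance, and a family may occupy many positions. The true density of $U_t$ is
$$c_0=\sum_{k=1}^r\lambda_{0k}c_{\xi_{0k}},\qquad r<s_T,$$
and it does not depend on $T$. We call the positions $k>r$ *spare*. Let $\Xi_*$ be the union of the boxes of their families, assumed to be the same for all $T$.

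## 3. COPULA SELECTION VIA PENALIZED LIKELIHOOD

### 3.1 Penalized Likelihood

We treat two specifications of the margins together.

*Case P (parametric margins).* The $j$th margin has distribution $F_j(\cdot;\alpha)$ and a density $f_j(\cdot;\alpha)$ that is positive on a fixed open interval and zero elsewhere. The parameter $\alpha$ lies in a compact box and is estimated jointly with the others. Put $Y_t=U_t$ and, with $x_j=F_{0j}^{-1}(u_j)$,
$$g(u;\alpha,\xi)=c_\xi\{F_1(x_1;\alpha),\dots,F_p(x_p;\alpha)\}\prod_j\frac{f_j(x_j;\alpha)}{f_j(x_j;\alpha_0)} .$$
This is a probability density on $(0,1)^p$, and it equals $c_\xi$ at the true value $\alpha_0$.

*Case R (ranks).* There is no $\alpha$. Put $g=c_\xi$ and $Y_{tj}=R_{tj}/(T+1)$, where $R_{tj}$ is the rank of $X_{tj}$ in the $j$th coordinate.

With $\phi$ denoting all parameters, define
$$L(\phi)=\sum_{t=1}^T\log\sum_{k=1}^{s_T}\lambda_kg(Y_t;\alpha,\xi_k),\qquad Q(\phi)=L(\phi)-T\sum_{k=1}^{s_T}\operatorname{pen}_T(\lambda_k).$$
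In Case P, $L$ differs from the full log-likelihood by a term free of $\phi$. The penalty has slope $\gamma_T$ and width $b_T$:
$$\operatorname{pen}_T(\lambda)=\gamma_Tb_T\,\pi(\lambda/b_T),\qquad 0<b_T\le\gamma_T\le1,\quad b_T\to0. \tag{1}$$
The fixed function $\pi$ is concave and nondecreasing, has $\pi(0)=0$ and right derivative 1 at zero, and is constant on some $[a,\infty)$. SCAD and the minimax concave penalty have this form with $b_T=\gamma_T$.

### 3.2 Estimation Procedures

The penalized estimator is a global maximizer of $Q$, which exists by compactness.

Let $\psi=(\alpha,\lambda_1,\dots,\lambda_{r-1},\theta_1,\dots,\theta_r)$ parametrize the model with only the first $r$ positions. Write $f_\psi$ for its density and $\psi_0$ for the true value. The *oracle estimator* $\tilde\psi$ maximizes $L$ over this model and is labeled so as to be closest to $\psi_0$. Define two events:

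- $\mathcal O_T$: every global maximizer of $Q$ has exactly $r$ nonzero weights and equals $\tilde\psi$ after the empty positions are deleted and the others relabeled.
- $\mathcal E_T$: some global maximizer of $Q$ has at most $r$ nonzero weights.

Then $\mathcal O_T\subset\mathcal E_T$. The *oracle property* means $\Pr(\mathcal O_T)\to1$.

## 4. STATISTICAL PROPERTIES

### 4.1 Notations and Assumptions

Write $PJ=\int Jc_0$ and
$$h_\xi=\frac{c_\xi}{c_0},\qquad w(u)=\max_j\frac1{u_j(1-u_j)},\qquad \ell=\log w,\qquad D_j=u_j(1-u_j)\frac{\partial}{\partial u_j}.$$
Thus $D_j$ differentiates with respect to $\operatorname{logit}u_j$. Let $\zeta=\partial_\psi\log f_\psi|_{\psi_0}$ and $I_0=P\zeta\zeta^\top$.

**(A1)** The data are iid. The $\lambda_{0k}$, $k\le r$, are positive, the $\xi_{0k}$ are distinct, and $\alpha_0$ and the $\xi_{0k}$ are interior to their boxes.

**(A2)** The function $\log g$ and its derivatives $\partial^m$ of every order in $(\alpha,\theta)$ are jointly continuous in $(u,\alpha,\theta)$, and
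$$|\log g|+|\partial\log g|\le K\ell,\qquad |\partial^m\log g|\le K_m\ell^{K_m}.$$
In Case R, $\log c_\xi$ is jointly smooth in $(u,\theta)$, and
$$|D_j\log c_\xi|\le K\ell^{1/2},\qquad |D_iD_j\log c_\xi|\le K\ell,\qquad |D_j\partial\log c_\xi|\le K\ell^K .$$

**(A3)** The matrix $I_0$ is nonsingular. If an $r$-component mixture $\sum_{k\le r}\lambda_kg(\cdot;\alpha,\xi_k)$ with $\xi_k\in\Xi$ equals $c_0$, then its parameters are the true ones up to order.

The next assumption is used only where it is mentioned.

**(A4)** For every probability measure $G$ on $\Xi_*$, the function $\int h_\xi\,dG-1$ is outside the linear span of the coordinates of $\zeta$. Moreover, $(1-\eta)f_\psi+\eta\int g(\cdot;\alpha,\xi)\,dG=c_0$ with $\eta\in[0,1]$ implies $\eta=0$.

*Remark 1.* Assumption A3 concerns only mixtures of the true order, so the working model need not be identified. Assumption A4 separates the spare families from the true model. We do not assume that $Ph_\xi^2$ is finite. Section 5 verifies the assumptions for the usual families.

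The results are expressed through
$$M_T=\sup_{\xi\in\Xi_*}\Big\{\frac1T\sum_{t=1}^Th_\xi(U_t)-1\Big\}_+,\qquad q^*=\sup\{q\ge1:Ph_\xi^q<\infty\text{ for all }\xi\in\Xi_*\}.$$
Neither depends on how the margins are estimated, or on how many spare positions a spare family occupies.

### 4.2 Large Sample Theory

All results in this section hold in both Case P and Case R, for penalties of the form (1). We begin with a rate. Let $\hat\eta$ be the total estimated spare weight. Let $\hat\psi$ collect the estimates of $\alpha$ and of the first $r$ components, with their weights normalized to sum to one.

**Theorem 1.** Under A1–A4, uniformly over the global maximizers of $Q$ and after relabeling,
$$\hat\eta+|\hat\psi-\psi_0|=O_p(T^{-1/2}+M_T).$$

The main result is the following criterion.

**Theorem 2.** Assume A1–A3 and $\sqrt T\gamma_T\to\infty$. Fix $\epsilon\in(0,1)$.

(a) *Necessity.* $\Pr\{\mathcal E_T,\ M_T>(1+\epsilon)\gamma_T\}\to0$.

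(b) *Sufficiency.* Suppose that, for some $\epsilon_0\in(0,1)$,
$$\frac{T\gamma_Tb_T}{\min(s_T,T^{\epsilon_0})\log^2T}\to\infty. \tag{2}$$
Then $\Pr\{\mathcal O_T^c,\ M_T<(1-\epsilon)\gamma_T\}\to0$.

(c) *Sufficiency without (2).* If A4 holds and $b_T=\gamma_T$, there is a constant $c_*>0$, not depending on the sequences $s_T$ and $\gamma_T$, such that $\Pr\{\mathcal O_T^c,\ M_T<c_*\gamma_T\}\to0$.

(d) *Asymptotic distribution.* We have $\sqrt T(\tilde\psi-\psi_0)\Rightarrow N(0,I_0^{-1}VI_0^{-1})$. Under the oracle property, the retained parameters of the penalized estimator have the same limit. In Case P, $V=I_0$. In Case R, $V=\operatorname{Var}\{\zeta(U_1)+\sum_jW_j(U_{1j})\}$, where
$$W_j(x)=\int\frac{\partial\zeta}{\partial u_j}(u)\,\{1(x\le u_j)-u_j\}\,c_0(u)\,du .$$

The covariance in Case R is the familiar one of Genest, Ghoudi, and Rivest (1995). When $r=1$, the retained weight equals one exactly on $\mathcal O_T$. Thus the half-normal term in Theorem 2(b)(ii) of Cai and Wang (2014) does not arise for a sparse estimator.

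We next turn the criterion into a deterministic threshold.

**Theorem 3.** Under A1–A3, we have $q^*>1$, and $M_T=O_p(T^{1/q-1})$ for every $q\in(1,2]$ with $q<q^*$. Let $b_T=\gamma_T=T^{-\nu}$ with $0<\nu<1/2$, and let $s_T>r$ be arbitrary.

(a) If $\nu<1-1/q^*$, then $\Pr(\mathcal O_T)\to1$.

(b) If $\nu>1-1/q^*$, then $\liminf_T\Pr(\mathcal E_T)<1$.

**Corollary 1.** Assume A1–A3, and let $s_T>r$ be arbitrary.

(a) If A4 holds and $q^*>2$, SCAD has the oracle property whenever $\gamma_T\to0$ and $\sqrt T\gamma_T\to\infty$.

(b) Whatever the value of $q^*$, the penalty $\min(\lambda,T^{-\nu})$ has the oracle property for every $\nu\in(0,1)$.

Part (a) recovers the tuning range of Cai and Wang for light-tailed ratios, now for the global maximizer.

*Remark 2.* In Case P, Theorems 1 and 2 also hold for strictly stationary data with geometrically decaying $\beta$-mixing coefficients. The matrix $V$ is then the long-run covariance of $\zeta(U_t)$. The proof is at the end of Appendix A.

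## 5. EXAMPLES

By the *standard model* we mean the following setting.

- The dimension is $p=2$, and A1 holds.
- The families are the Gaussian, Clayton, Gumbel and Frank copulas. Their parameters lie in nondegenerate compact subintervals of $(0,1)$, $(0,\infty)$, $(1,\infty)$ and $(0,\infty)$, respectively.
- The margins are either estimated by ranks or are normal, with means and positive standard deviations in a compact box.

**Theorem 4.** In the standard model, A2 and A3 hold. So does A4 if no spare family occurs in the true mixture. If at least one spare position is Frank, the critical exponent $\nu^*=\min(1/2,\,1-1/q^*)$ is as follows.

| True copula | $\nu^*$ |
|---|---|
| Gaussian with correlation $\rho$ | $\min(1/2,\ 1-\rho)$ |
| Clayton with parameter $\theta$ | $\min\{1/2,\ 1/(1+\theta)\}$ |
| Gumbel with parameter $\theta$ | $\min(1/2,\ 1/\theta)$ |
| Any mixture with a Frank component | $1/2$ |

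Strong dependence therefore requires a larger tuning parameter. A rare discordant observation has a very small true density, and a little weight on a Frank component raises its likelihood sharply.

For a Gaussian truth the transition can be described exactly. For $\rho>1/2$, put
$$\kappa_T=\sqrt{1-\rho^2}\;T^{\rho-1}(2\pi\log T)^{-\rho/2}.$$
Let $S_\rho$ be the centered stable variable of index $1/\rho$ with
$$\log Ee^{itS_\rho}=\rho^{-1}\int_0^\infty(e^{itx}-1-itx)\,x^{-1-1/\rho}\,dx .$$
Let $\beta^*$ be the maximum of $\theta/(e^\theta-1)$ over the Frank interval.

**Theorem 5.** In the standard model, let the truth be Gaussian with $\rho>1/2$, and let at least one spare position be Frank. Suppose that $b_T=\gamma_T\to0$ and $\sqrt T\gamma_T\to\infty$.

(a) If $\gamma_T/\kappa_T\to x\in(0,\infty]$, then $\Pr(\mathcal O_T)\to\Pr(\beta^*S_\rho\le x)$.

(b) The oracle property holds if and only if $\gamma_T/\kappa_T\to\infty$.

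(c) If $\gamma_T/\kappa_T\to0$, there is a fixed neighborhood of $\psi_0$ such that, with probability at least $1-\rho-o(1)$, no *local* maximizer of $Q$ has $\psi$ in that neighborhood and all spare weights zero.

For example, $\gamma_T=T^{-0.45}$ lies in the usual range. With $\rho=0.6$, there is no sparse local maximizer near the truth with probability at least $0.4-o(1)$. The usual tuning condition therefore cannot be rescued by choosing a different local maximizer.

## 6. CONCLUSION

Under A1–A3, the tuning threshold for SCAD selection of a mixed copula is set by the tails of the spare density ratios. Its exponent is unchanged when parametric margins are replaced by ranks or when further copies of the spare families are added. A capped penalty with fixed slope avoids the threshold.

The results assume compact parameter sets, finitely many families and a fixed, correctly specified truth. They are not uniform over true weights approaching zero. They concern deterministic tuning sequences, so they do not contradict simulations tuned by cross-validation. We have not treated computation of the global maximizer or ranks of dependent data.

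## APPENDIX A: PROOFS OF THE GENERAL RESULTS

Constants $c,C>0$ may change from line to line, and "whp" means with probability tending to one. Statements about maximizers hold for all of them simultaneously. Let $P_T$ and $\hat P_T$ average over the $U_t$ and the $Y_t$, respectively. Put
$$L_0=T\hat P_T\log c_0,\qquad f_{\alpha,\mu}=\int g(\cdot;\alpha,\xi)\,d\mu(\xi),\qquad H=\sup_{\xi\in\Xi}h_\xi\ge1 .$$
Probability measures on $\Xi$ carry the weak topology, in which they form a compact metrizable space.

### A.1 Envelopes and Ranks

Copulas have uniform margins, so $\int w^\beta c_\xi<\infty$ for $\beta<1$. Within a family, A2 gives $c_\xi\le c_{\xi'}w^{K|\theta-\theta'|}$. A sufficiently fine finite cover of $\Xi$ now yields
$$P(Hw^\beta)<\infty\qquad(\beta<1). \tag{A.1}$$

Near $\psi_0$ we have $|\partial_\psi\log f_\psi|\le C\ell$. Hence there is a small closed ball $\mathcal N$ about $\psi_0$ such that $f_\psi/f_{\psi'}$ and $g(\cdot;\alpha,\xi)/f_{\psi'}$ are at most $Hw^{1/8}$ for all $\psi,\psi'\in\mathcal N$ and $\xi\in\Xi$. Here $\alpha$ is the marginal part of $\psi$. The first two derivatives of these ratios in $(\psi,\psi')$, and those of $\log f_\psi$, are bounded by $CHw^{1/4}$. These bounds justify the differentiations under the integral sign below.

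In Case R, let $\delta_{tj}=\operatorname{logit}Y_{tj}-\operatorname{logit}U_{tj}$. The logit of the $i$th uniform order statistic is distributed as $\log\Gamma_i-\log\Gamma'_{T+1-i}$, for independent gamma variables with the indicated shapes. The variable $\log(\Gamma_i/i)$ has mean $O(1/i)$ and $m$th absolute moment $O(i^{-m/2})$. With $i^*=\min(i,T+1-i)$, the difference $\delta_{(i)}$ at rank $i$ therefore satisfies
$$|E\delta_{(i)}|\le C/i^*,\qquad E|\delta_{(i)}|^m\le C_m(i^*)^{-m/2}. \tag{A.2}$$
Summing fourth moments gives $\max_{t,j}|\delta_{tj}|=O_p(1)$.

The uniform empirical process $\mathbb G_j$ of the $j$th coordinate satisfies $\sup_x|\mathbb G_j(x)|/\{x(1-x)\}^{0.4}=O_p(1)$, by the Chibisov–O'Reilly theorem (Shorack and Wellner 1986). Also,
$$|Y_{tj}-U_{tj}|\le T^{-1/2}|\mathbb G_j(U_{tj})|+T^{-1},\qquad \max_tw(U_t)=O_p(T).$$
A bounded change in $\operatorname{logit}x$ changes $x(1-x)$ by a bounded factor. Consequently,
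$$\max_{t,j}|\delta_{tj}|/w(U_t)^{0.6}=O_p(T^{-1/2}). \tag{A.3}$$

On the event $\max|\delta_{tj}|\le C_0$, let $u$ lie between $U_t$ and $Y_t$ in logit coordinates. Then $w(u)\le Cw(U_t)$, and A2 gives $|\log h_\xi(u)-\log h_\xi(U_t)|\le C\ell(U_t)^{1/2}$. Therefore
$$(Hw^{1/4})(u)\le C(Hw^{0.3})(U_t). \tag{A.4}$$

**Lemma A.1.** Let $J(u,y)$ be jointly continuous, with $y$ in a compact metric space and $|J|\le CHw^{1/4}$.

(a) The mean $PJ$ is continuous in $y$, and $\sup_y|\hat P_TJ-PJ|=o_p(1)$.

(b) In Case R, if also $|D_jJ|\le CHw^{1/4}$ for all $j$, then $\sup_y|\hat P_TJ-P_TJ|=O_p(T^{-1/2})$.

*Proof.* With $P_T$ in place of $\hat P_T$, part (a) is the uniform law of large numbers for a continuous, dominated class. In Case R, the differences $J(Y_t,y)-J(U_t,y)$ tend to zero uniformly over observations with $w(U_t)\le n$, by uniform continuity. By (A.4), the other observations contribute at most $O_p(1)P_T[Hw^{0.3}1(w>n)]$. Let $T\to\infty$ and then $n\to\infty$, using (A.1).

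For (b), the mean value theorem, (A.3) and (A.4) give the bound $O_p(T^{-1/2})P_T(Hw^{0.9})$. □

### A.2 The Oracle Estimator

Define $Z_T(\xi)=\hat P_T\{g(\cdot;\tilde\alpha,\xi)/f_{\tilde\psi}\}-1$ and $Z_T=\sup_{\xi\in\Xi_*}Z_T(\xi)$.

**Lemma A.2.** Assume A1–A3.

(a) For mixtures with $L\ge L_0-o(T)$, the distance from $(\alpha,\mu)$ to the set $\{f_{\alpha,\mu}=c_0\}$ is $o_p(1)$. Suppose that a set of at most $r$ components carries weight $1-o_p(1)$. Then whp it has exactly $r$ members, and their weights and parameters, together with $\alpha$, converge to the true ones up to order.

(b) If $\mathcal N$ is small enough, whp $\tilde\psi$ is the only stationary point of $L(\psi)$ in $\mathcal N$. Theorem 2(d) holds.

(c) $\sup_\xi|Z_T(\xi)-(P_Th_\xi-1)|=O_p(T^{-1/2})$. In particular, $(Z_T)_+=M_T+O_p(T^{-1/2})$.

*Proof.* (a) Apply Lemma A.1(a) to $\log f_{\alpha,\mu}$, which is bounded in absolute value by $K\ell$. Its mean is continuous and is maximized exactly where $f_{\alpha,\mu}=c_0$. This proves the first claim. Any limit point of the distinguished components represents $c_0$ with at most $r$ terms, so the second claim follows from compactness and A3.

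(b) Part (a) gives consistency of $\tilde\psi$. By Lemma A.1(a), the Hessian of $L(\psi)/T$ is whp uniformly close to $-I_0$ on a small $\mathcal N$, which gives uniqueness. In Case P, the usual Taylor expansion of the score gives the limit law.

In Case R, A2 gives $|D_j\zeta|\le C\ell^C$. We claim that
$$\sqrt T(\hat P_T-P_T)\zeta=\sum_j\int\frac{\partial\zeta}{\partial u_j}(u)\,\mathbb G_j(u_j)\,c_0(u)\,du+o_p(1).$$
On $\{w\le n\}$, this follows from the mean value theorem, asymptotic equicontinuity of $\mathbb G_j$ and the law of large numbers. As in Lemma A.1(b), the complement contributes at most $O_p(1)(P_T+P)[Hw^{0.9}1(w>n)]$ to the two sides. Letting $n\to\infty$ proves the claim.

The $j$th integral equals $T^{-1/2}\sum_tW_j(U_{tj})$. By Minkowski's inequality, $\|W_j\|_2\le P(|D_j\zeta|w^{1/2})<\infty$. The central limit theorem and the Taylor expansion finish the proof.

(c) The derivative of $g(\cdot;\alpha,\xi)/f_\psi$ in $\psi$ is bounded by $CHw^{1/4}$. Replacing $\tilde\psi$ by $\psi_0$ thus costs $O_p(T^{-1/2})$, uniformly in $\xi$. In Case R, then apply Lemma A.1(b) to $h_\xi$. □

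Part (a) applies to global maximizers of $Q$, because the penalty is nonnegative and is $o(T)$ at the truth.

### A.3 A Local Inequality

Write a mixture as $f_\phi=(1-\eta)f_\psi+\eta f_{\alpha,G}$, where $G$ is a probability measure on $\Xi_*$. Put $v=\psi-\tilde\psi$.

**Lemma A.3.** Under A1–A3, there are $\epsilon_1,c,C>0$ such that whp, for all $|\psi-\psi_0|\le\epsilon_1$, $0\le\eta\le\epsilon_1$ and $G$,
$$T^{-1}\{L(\phi)-L(\tilde\psi)\}\le\eta Z_T+C\eta^2-c|v|^2. \tag{A.5}$$
Under A4, the term $C\eta^2$ can be replaced by $-c\eta^2$.

*Proof.* Let $\chi:(0,1)^p\to[0,1]$ be continuous with compact support. With $h_G=\int h_\xi\,dG$, put
$$\mathcal B(v,\eta,G)=P[\chi\{v^\top\zeta+\eta(h_G-1)\}^2].$$
Since $I_0$ is nonsingular, we can choose $\chi$ so that $\mathcal B\ge c|v|^2-C\eta^2$.

Under A4, the function in braces is not identically zero at any point of the compact set of triples with $|v|^2+\eta^2=1$ and $\eta\ge0$. As $\chi\uparrow1$, the open sets $\{\mathcal B>0\}$ increase and cover this set. Hence some $\chi$ gives $\mathcal B\ge c(|v|^2+\eta^2)$. Fix $\chi$ accordingly, and then fix a small $\varepsilon>0$.

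Let $\Delta=f_\phi/f_{\tilde\psi}-1$. Then
$$\hat P_T\Delta=(1-\eta)\hat P_T(f_\psi/f_{\tilde\psi}-1)+\eta\,\hat P_T(f_{\alpha,G}/f_{\tilde\psi}-1).$$
Expand the first average to second order about $\tilde\psi$. Its linear term vanishes by the score equation. Expand the second average to first order about $\tilde\alpha$, where its value is at most $Z_T$.

The remainders involve averages of $\partial_\psi^2f_{\psi'}/f_{\psi''}$ and $\partial_\alpha g(\cdot;\alpha',\xi)/f_{\psi''}$. Both have $P$-mean zero at $\psi'=\psi''=\psi_0$, because densities integrate to one. By Lemma A.1(a), if $\epsilon_1$ is small then whp
$$\hat P_T\Delta\le\eta Z_T+\varepsilon(|v|^2+\eta^2).$$

On the support of $\chi$,
$$\Delta=v^\top\zeta+\eta(h_G-1)+O\{\epsilon_1(|v|+\eta)\}.$$
After reducing $\epsilon_1$, we have $|\Delta|\le1$ there. Lemma A.1(a) also gives $\hat P_T\chi\Delta^2\ge\mathcal B-\varepsilon(|v|^2+\eta^2)$ whp.

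Finally, $\log(1+x)\le x-\frac14x^21(|x|\le1)$ for $x>-1$. Hence
$$\hat P_T\log(1+\Delta)\le\eta Z_T-\mathcal B/4+2\varepsilon(|v|^2+\eta^2).$$
For small $\varepsilon$, this proves both assertions. □

### A.4 A Global Bound

**Lemma A.4.** Under A1 and A2, for every $\epsilon_0\in(0,1)$,
$$\sup_\phi L(\phi)-L_0=O_p\{\min(s_T,T^{\epsilon_0})\log^2T\}.$$

*Proof.* In both cases $\max_t\ell(Y_t)\le2\log T$ whp. Steps 1 and 2 take place on this event. Put $n=\min(s_T,\lceil T^{\epsilon_0}\rceil)$.

*Step 1: reducing the number of components.* We match moments, in the manner of Ghosal and van der Vaart (2001). Let $d_0$ be the largest dimension of a box in $\Xi$. Put $\epsilon'=\epsilon_0/(d_0+1)$, and fix an integer $m\ge2/\epsilon'$. Partition $\Xi$ into $O(T^{d_0\epsilon'})$ cells of diameter at most $T^{-\epsilon'}$.

By Carathéodory's theorem, the mixing measure on each cell can be replaced by a positive measure with boundedly many atoms and the same moments of orders $0,\dots,m-1$. At each $Y_t$, the function $g$ varies by at most a factor 2 within a cell for large $T$, and $|\partial_\theta^mg|\le Cg\log^CT$. By Taylor's formula, the replacement multiplies the mixture density at $Y_t$ by $1+O(T^{-2}\log^CT)$. Up to $o(1)$ in $L$, it therefore suffices to consider mixtures of at most $n$ components.

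*Step 2: discretizing.* Round $\alpha$ and all dependence parameters to grids of mesh $T^{-2}$. Round the weights up to multiples of $T^{-2}$ and renormalize. This lowers $L$ by at most $C(\log T+n)/T$. Thus
$$\sup_\phi L(\phi)\le\max_{f\in\mathcal F_T}\sum_t\log f(Y_t)+C,$$
where $\mathcal F_T$ is a deterministic set of mixture densities with $\log|\mathcal F_T|\le Cn\log T$.

*Step 3: Case P.* Each product $\prod_t\{f(U_t)/c_0(U_t)\}$ has mean one. Markov's inequality and a union bound prove the lemma.

*Step 4: Case R.* We compare with the exact rank likelihood of Hoeffding (1951), which Hoff, Niu, and Wellner (2014) used for copulas. Take $p$ independent sets of uniform order statistics $V_{1j}<\dots<V_{Tj}$, independent of the data, and put
$$\mathcal L_f=E\Big[\prod_tf(V_{R_{t1}1},\dots,V_{R_{tp}p})\,\Big|\,R\Big].$$
If the $U_t$ were uniform on the cube, the ranks would be independent of the order statistics. Then $\mathcal L_f$ would be the conditional mean of $\prod_tf(U_t)$ given the ranks, and would have mean one. By a change of measure, $\mathcal L_f/\prod_tc_0(U_t)$ has mean one under the true law. Hence
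$$\max_{f\in\mathcal F_T}\log\mathcal L_f\le\sum_t\log c_0(U_t)+\log|\mathcal F_T|+O_p(1). \tag{A.6}$$

Every mixture inherits from A2 the bounds $|D_j\log f|\le C\ell^{1/2}$ and $|D_iD_j\log f|\le C\ell$, with constants independent of the mixture. Apply Jensen's inequality to $\log\mathcal L_f$, and expand each summand to second order about $Y_t$ in logit coordinates. Along a displacement $\delta$, we have $\ell\le2\log T+|\delta|$. By (A.2),
$$\log\mathcal L_f\ge\sum_t\log f(Y_t)-C\log T\sum_{i=1}^T\frac1{i^*}\ge\sum_t\log f(Y_t)-C\log^2T. \tag{A.7}$$

It remains to show that $L_0-\sum_t\log c_0(U_t)=O_p(\log^2T)$. Expand about $U_t$. By (A.2), $\|\sum_t\delta_{tj}^2\|_2\le C\log T$. Also $\|\max_t\ell(U_t)\|_2\le C\log T$. The second-order terms therefore total $O_p(\log^2T)$.

The first-order terms are $\sum_t\delta_{tj}D_j\log c_0(U_t)$, for $j\le p$. Since $c_0$ has uniform margins and $D_jc_0$ is integrable, Fubini's theorem gives $E\{D_j\log c_0(U_t)\mid U_{tj}\}=0$. Given all the $j$th coordinates, the $\delta_{tj}$ are fixed and the summands are independent and centered. The second moment of the sum is thus at most
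$$CE\Big[\max_t\ell(U_t)\sum_t\delta_{tj}^2\Big]\le C\log^2T.$$
Together with (A.6) and (A.7), this proves the lemma. □

### A.5 Proofs of the Theorems

Let $\tau_T=\gamma_Tb_T\pi(a)$ be the height of the penalty. By concavity, $\operatorname{pen}_T$ is subadditive and
$$\operatorname{pen}_T(\lambda)\ge\tau_T\min\{\lambda/(ab_T),1\}. \tag{A.8}$$

*Proof of Theorem 1.* Lemma A.2(a), A4 and compactness give $\hat\eta=o_p(1)$ and $\hat\psi-\psi_0=o_p(1)$. Each of the first $r$ weights then has penalty $\tau_T$ whp, as does each oracle weight. Comparing with the oracle estimator and using Lemma A.3 and subadditivity, we get
$$\operatorname{pen}_T(\hat\eta)+c\hat\eta^2+c|\hat\psi-\tilde\psi|^2\le\hat\eta Z_T. \tag{A.9}$$
Thus $\hat\eta+|\hat\psi-\tilde\psi|\le C(Z_T)_+$. Apply Lemma A.2(b) and (c). □

*Proof of Theorem 2.* (a) By Lemma A.2(a), a global maximizer with at most $r$ nonzero weights has, whp, the form $f_\psi$ with $\psi$ interior to $\mathcal N$. The penalty is locally constant in $\psi$ there, so $\psi=\tilde\psi$.

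For each $\xi\in\Xi_*$, an empty position of that family is available. Move weight $\eta$ to it and multiply the other weights by $1-\eta$. The right derivative of $Q/T$ at $\eta=0$ is $Z_T(\xi)-\gamma_T$, which must be nonpositive. Hence $Z_T\le\gamma_T$, and Lemma A.2(c) applies.

(b) Compare a global maximizer with the truth. Lemma A.4 and (2) give
$$\sum_k\operatorname{pen}_T(\hat\lambda_k)\le\{r+o_p(1)\}\tau_T .$$
So whp at most $r$ weights reach $ab_T$. By (A.8), the others sum to at most $(r+1)ab_T$. Lemma A.2(a) shows that exactly $r$ weights reach $ab_T$ and that these components converge to the true ones. Relabel them as the first $r$. The remaining positions then carry the spare families.

The first $r$ weights use $r\tau_T$ of the penalty, so $\operatorname{pen}_T(\hat\eta)=o_p(\tau_T)$. By (A.8), $\hat\eta=o_p(b_T)$, and therefore $\operatorname{pen}_T(\hat\eta)=\{1-o_p(1)\}\gamma_T\hat\eta$. Comparison with the oracle estimator through (A.5) gives
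$$\{1-o_p(1)\}\gamma_T\hat\eta+c|\hat\psi-\tilde\psi|^2\le\hat\eta(Z_T+C\hat\eta)\le\hat\eta\{M_T+o_p(\gamma_T)\}.$$
If $M_T<(1-\epsilon)\gamma_T$, this forces $\hat\eta=0$ and then $\hat\psi=\tilde\psi$, outside an event of vanishing probability.

(c) When $b_T=\gamma_T$, concavity gives $\operatorname{pen}_T(\eta)\ge\pi(1)\gamma_T\min(\eta,\gamma_T)$. Hence
$$\operatorname{pen}_T(\eta)+c\eta^2\ge\min\{\pi(1),c\}\,\gamma_T\eta.$$
The claim follows from (A.9) and Lemma A.2(c), with $c_*=\frac12\min\{\pi(1),c\}$.

(d) This was proved in Lemma A.2(b). □

*Proof of Theorem 3.* Since $h_\xi\le w^{2K}$, we have $Ph_\xi^q\le\int c_\xi w^{2K(q-1)}<\infty$ for $q$ close to one. Thus $q^*>1$.

For the upper bound we use two standard inequalities. A smooth function on a $d$-dimensional box satisfies $\sup|F|\le C\sum_{|m|\le d}\int|\partial^mF|$. Independent centered variables satisfy $E|\sum_tA_t|^q\le2\sum_tE|A_t|^q$ for $1\le q\le2$ (von Bahr and Esseen 1965). Together they give, for a smooth family $J_\theta$,
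$$E\sup_\theta|(P_T-P)J_\theta|\le CT^{1/q-1}\max_{|m|\le d}\sup_\theta\|\partial^mJ_\theta\|_{L^q(P)}. \tag{A.10}$$

For any $\varepsilon>0$, A2 bounds $|\partial^mh_\xi|$ by $C_{m,\varepsilon}w^\varepsilon\max_{\xi'}h_{\xi'}$, where $\xi'$ ranges over a finite net of $\Xi_*$. If $q<q^*$ and $\varepsilon$ is small, Hölder's inequality puts this bound in $L^q(P)$. Since $Ph_\xi=1$, (A.10) gives the stated rate for $M_T$.

For (a), choose $q\le2$ with $q<q^*$ and $1-1/q>\nu$. Then $M_T=o_p(\gamma_T)$, and (2) holds with $\epsilon_0<1-2\nu$. Theorem 2(b) applies.

For (b), choose $1<q_1<q^*<q$ with $1/q>1-\nu$. Some $h=h_\xi$ with $\xi\in\Xi_*$ has an infinite moment of order below $q$. Its tail $\bar F(x)=\Pr\{h(U_1)\ge x\}$ therefore satisfies $y_n^q\bar F(y_n)\to\infty$ along some $y_n\to\infty$.

The function $x^{q_1}\bar F(x)$ is upper semicontinuous and tends to zero. Let $x_n$ maximize it on $[y_n,\infty)$. Then
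$$x_n^q\bar F(x_n)\to\infty,\qquad P(h-x_n)_+\le\frac{x_n\bar F(x_n)}{q_1-1}.$$
Put $T_n=\lceil1/\bar F(x_n)\rceil$, so that $x_n/T_n^{1/q}\to\infty$. Let $A_n$ be the centered sum of $\min\{h(U_t)/x_n,1\}$ over $t\le T_n$. Then
$$x_n^{-1}\sum_{t\le T_n}\{h(U_t)-1\}\ge A_n-\frac2{q_1-1}.$$

We claim that $\limsup_n\Pr(A_n>y)>0$ for every $y$. If the variances of $A_n$ are unbounded, this follows from Lindeberg's theorem along a subsequence, because the summands are bounded. Otherwise a subsequence converges in law. The summands form a null array, so the limit is infinitely divisible. Each summand equals $1-o(1)$ with probability $\bar F(x_n)\sim1/T_n$, so the Lévy measure has an atom at 1. The limit thus has an independent Poisson summand and is unbounded above. This proves the claim.

Along a subsequence, we therefore have $M_{T_n}\ge x_n/T_n>2\gamma_{T_n}$ with probability bounded away from zero. Theorem 2(a) completes the proof. □

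*Proof of Corollary 1.* In (a), Theorem 3 gives $M_T=O_p(T^{-1/2})$, and Theorem 2(c) applies. In (b), take $\gamma_T=1$, $b_T=T^{-\nu}$ and $\pi(x)=\min(x,1)$. Then $M_T=o_p(1)$, and (2) holds with $\epsilon_0<1-\nu$. □

*Proof of Remark 2.* In Case P, independence enters Theorems 1 and 2 in three places. The law of large numbers is replaced by the ergodic theorem. The central limit theorem for $\zeta$ holds under geometric mixing, because $\zeta$ has all moments.

In Step 3 of Lemma A.4, split the indices into $k=\lceil C\log T\rceil$ arithmetic progressions of step $k$. For large $C$, the law of each progression is within total variation $T^{-2}$ of an iid sample. By a union bound, whp the log-likelihood ratio of every $f\in\mathcal F_T$ on every progression is at most $\log|\mathcal F_T|+2\log T$. Summing over progressions gives $O(n\log^2T)$, as required. □

## APPENDIX B: PROOFS FOR THE FOUR FAMILIES

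Write $(u,v)$ for a point of the unit square, and put $x=-\log u$ and $y=-\log v$. Let $z=(\Phi^{-1}(u),\Phi^{-1}(v))$ and
$$N_\rho(z)=\frac{z_1^2-2\rho z_1z_2+z_2^2}{2(1-\rho^2)}.$$
The densities are
$$
\begin{aligned}
c^{\rm Ga}&=(1-\rho^2)^{-1/2}e^{N_0-N_\rho},\\
c^{\rm Cl}&=(1+\theta)e^{(1+\theta)(x+y)}B^{-2-1/\theta}, && B=e^{\theta x}+e^{\theta y}-1,\\
c^{\rm Gu}&=e^{x+y-A}(xy)^{\theta-1}A^{1-2\theta}(A+\theta-1), && A=(x^\theta+y^\theta)^{1/\theta},\\
c^{\rm Fr}&=\frac{\theta(1-e^{-\theta})e^{-\theta(u+v)}}{\{1-e^{-\theta}-(1-e^{-\theta u})(1-e^{-\theta v})\}^2}.
\end{aligned}
$$
All bounds below are uniform over the compact parameter intervals.

### B.1 Verification of the Assumptions

*Assumption A2.* We have $x\le\ell$, $|\log x|\le\ell$ and $z_j^2\le2\ell$. With $k=(1-u)/x\in(0,1]$,
$$D_1x=-(1-u),\qquad D_1\log x=-k,\qquad D_1k=k^2-uk.$$
Hence all logit derivatives of $x$ and $\log x$ of positive order are bounded. The same holds for $y$.

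- *Frank.* The log-density is smooth on the closed square, jointly with $\theta$.
- *Clayton.* Since $B\ge\max(e^{\theta x},e^{\theta y})$, all derivatives of $\log B$ of positive order in $(\theta x,\theta y)$ are bounded.
- *Gumbel.* The same is true of $\theta\log A$ as a function of $(\theta\log x,\theta\log y)$. Moreover, $A\le2\ell$ and $|D_jA|\le1$. For $x\ge y$, the identity $\log A=\log x+\theta^{-1}\log\{1+(y/x)^\theta\}$ shows that $\partial_\theta\log A$ is bounded.
- *Gaussian.* The log-density is a quadratic polynomial in $z$ with smooth coefficients. By Mills' ratio, $D_jz_j$ and $D_j^2z_j$ are bounded.

The chain rule now gives A2 in Case R. For the three Archimedean families, it also shows that first logit derivatives of the log-density are bounded and that all mixed derivatives are bounded by powers of $\ell$.

With normal margins, a change in $\alpha$ acts affinely on $z$. The function $\operatorname{logit}\Phi(z_j)$ is $O(1+z_j^2)$, its first derivative is $O(1+|z_j|)$, and its higher derivatives are polynomially bounded. The Gaussian log-density and the marginal log-density ratios remain quadratic in $z$. This gives A2 in Case P.

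*Linear independence.* Suppose that a sum of four terms, one for each family, vanishes identically. Each term is allowed to be either a finite linear combination of densities and their first parameter derivatives at distinct parameter values, or an integral of densities against a finite positive measure. We show that all coefficients and measures vanish.

Evaluate the sum at $(tb,t)$, multiply by $t$, and let $t\downarrow0$ with $b>0$ fixed. The Frank density is bounded, the Gumbel density is $O(t^{2^{1/\theta}-2})$, and the Gaussian density is $t^{-2\rho/(1+\rho)+o(1)}$. Their parameter derivatives carry at most an extra logarithmic factor. So only the Clayton term survives, and
$$t\,c^{\rm Cl}(tb,t)\to(1+\theta)b^{-1-\theta}(1+b^{-\theta})^{-2-1/\theta},$$
with convergence of the $\theta$-derivative as well. Positivity of the limit excludes a nonzero positive measure. As $b\to\infty$, the limit and its derivative have orders $b^{-1-\theta}$ and $b^{-1-\theta}\log b$. These orders are all distinct, which excludes a nontrivial finite combination.

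Next evaluate at $(e^{-tb},e^{-t})$. The same argument removes the Gumbel term, since
$$t\,c^{\rm Gu}\to(\theta-1)b^{\theta-1}(1+b^\theta)^{1/\theta-2},$$
whose order is $b^{-\theta}$, with derivative of order $b^{-\theta}\log b$.

The Gaussian term must now be bounded. On the diagonal, its densities and their derivatives have the distinct, unbounded orders $e^{\rho z_1^2/(1+\rho)}$ and $z_1^2e^{\rho z_1^2/(1+\rho)}$. So this term vanishes too. Finally, $c^{\rm Fr}(u,0)=\theta e^{-\theta u}/(1-e^{-\theta})$. Positivity and the linear independence of the functions $e^{-\theta u}$ and $ue^{-\theta u}$ remove the Frank term.

*Assumptions A3 and A4.* In Case P, the margins of a mixture depend only on $\alpha$. Equality of a mixture with $c_0$ therefore forces $\alpha=\alpha_0$. Similarly, multiply any linear relation among $\zeta$ and $h_G-1$ by $c_0$ and integrate out one coordinate. The coefficients of the $\alpha$-scores must vanish, because the normal family has nonsingular information.

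In both cases, linear independence then gives A3. It gives A4 when the spare families are absent from the truth, since they then enter only through positive measures.

### B.2 The Critical Exponents

Call $(u,v)$ *concordant* if $u$ and $v$ lie on the same side of $1/2$, and *discordant* otherwise. Put
$$m=\max\{\min(u,1-u),\min(v,1-v)\}=\Phi(-z_*),\qquad z_*=\min(|z_1|,|z_2|).$$
For $u\le v$, we have $e^{\theta x}\le B\le2e^{\theta x}$ and $x\le A\le x+y$. Hence
$$c^{\rm Cl}\asymp\frac{(u/v)^\theta}{v},\qquad c\Big(\frac yx\Big)^{\theta-1}\Big(1+\frac1x\Big)\le c^{\rm Gu}\le\frac Cv\Big(\frac yx\Big)^{\theta-1}\Big(1+\frac1x\Big). \tag{B.1}$$
Also $N_\rho\ge\max(z_1^2,z_2^2)/2$, and $N_\rho-N_0\ge\rho z_*^2$ at discordant points. It follows that, for some $\kappa\in(0,1]$, all three non-Frank families satisfy
$$c_\xi\le C/m\ \text{ at concordant points},\qquad c_\xi\le Cm^\kappa\ \text{ at discordant points}. \tag{B.2}$$

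Every spare density is thus at most $\bar c$, defined as $C/m$ at concordant points and $C$ elsewhere. Finiteness of $\int\bar c^{\,q}c_0^{1-q}$ implies $q^*\ge q$. Since the Frank density is bounded below, divergence of $\int c_0^{1-q}$ implies $q^*\le q$. We take $1<q<2$, so that $\int m^{-q}\ell^C<\infty$ for every $C$. By symmetry, it suffices to consider $u\le v$.

*A truth with a Frank component.* Here $c_0$ is bounded below, so the first integral is finite.

*Clayton truth.* The density $c_0$ is bounded below in the upper concordant quadrant. In the lower one, substitute $u=bv$. The first integral is then of order $\int_0^1b^{-\theta(q-1)}db$. In the discordant quadrant, $c_0\asymp u^\theta$. Thus the first integral is finite if $\theta(q-1)<1$, and the second diverges otherwise.

*Gumbel truth.* In the upper concordant quadrant, (B.1) gives the preceding corner calculation with $\theta-1$ in place of $\theta$. In the lower one, $c_0\ge c\ell^{1-\theta}$. In the discordant quadrant,
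$$c\{(1-v)/\ell\}^{\theta-1}\le c_0\le C(1-v)^{\theta-1}.$$
The dividing condition is therefore $(\theta-1)(q-1)<1$.

*Gaussian truth.* In the coordinates $z$, the first integrand is at most a polynomial times
$$\exp\{q(\omega-N_0)+(q-1)N_\rho\}, \tag{B.3}$$
where $\omega=z_*^2/2$ at concordant points and $\omega=0$ elsewhere. At concordant points, convexity in the smaller coordinate gives
$$\frac{N_\rho}{N_0-\omega}\le\max\Big\{\frac2{1+\rho},\frac1{1-\rho^2}\Big\}.$$
At discordant points the ratio is at most $1/(1-\rho)$. Both bounds are below $q/(q-1)$ when $q<\min(2,1/\rho)$, and the first integral is then finite.

For the converse, $z_\pm=(z_1\pm z_2)/\sqrt{2(1\pm\rho)}$ are independent standard normal variables under $c_0$, and
$$1/c_0=\sqrt{1-\rho^2}\,\exp\{\rho(z_-^2-z_+^2)/2\}. \tag{B.4}$$
Hence $\int c_0^{1-q}=Pc_0^{-q}=\infty$ for $q\ge1/\rho$. This completes the proof of Theorem 4. □

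### B.3 Proof of Theorem 5

Put $\beta(\xi)=\theta/(e^\theta-1)$ for the Frank family and $\beta(\xi)=0$ for the others. The Frank density is smooth on the closed square and equals $\beta(\xi)$ at $(0,1)$ and $(1,0)$. Together with (B.2) and A2, this shows that $c_\xi-\beta(\xi)$ and its parameter derivative are bounded by $C\ell/m$ at concordant points and by $C\ell m^\kappa$ at discordant points.

The $q$th absolute moments of $\{c_\xi-\beta(\xi)\}/c_0$ and its derivative are therefore bounded by the integral of a polynomial times (B.3), now with $\omega=-\kappa z_*^2/2$ at discordant points. At $q=1/\rho$, the exponent is
$$\frac1\rho\Big\{\omega-\frac{\rho(z_1+z_2)^2}{2(1+\rho)}\Big\}.$$
This is strictly negative on the unit circle. At concordant points, use $(z_1+z_2)^2\ge4z_*^2$, $z_1+z_2\ne0$ and $\rho>1/3$. At discordant points, both terms are nonpositive and they do not vanish together.

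By continuity and homogeneity, the moments are uniformly bounded for some $q\in(1/\rho,2]$. Since $T^{1/q-1}=o(\kappa_T)$, inequality (A.10) gives
$$\sup_{\xi\in\Xi_*}\big|P_Th_\xi-1-\beta(\xi)\{P_T(1/c_0)-1\}\big|=o_p(\kappa_T). \tag{B.5}$$

Conditioning on $z_+$ and using Mills' ratio and dominated convergence, we obtain
$$\Pr(z_-^2-z_+^2>t)\sim\sqrt{\frac2{\pi t}}\,e^{-t/2}\,Ee^{-z_+^2/2}=\frac{e^{-t/2}}{\sqrt{\pi t}}.$$
By (B.4), the positive variable $1/c_0(U_1)$ has a regularly varying tail of index $-1/\rho$, and $T\Pr\{1/c_0(U_1)>T\kappa_T\}\to1$. Its mean is one. The stable limit theorem (Feller 1971, Section XVII.5) gives
$$\{P_T(1/c_0)-1\}/\kappa_T\Rightarrow S_\rho .$$
Hence $M_T/\kappa_T\Rightarrow\beta^*(S_\rho)_+$. The variable $S_\rho$ has a positive density on $\mathbb R$, and $\Pr(S_\rho>0)=1-\rho$ (Zolotarev 1986).

In part (a), condition (2) holds with $\epsilon_0<2\rho-1$. Apply Theorem 2(a) and (b), and let $\epsilon\downarrow0$.

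This also proves sufficiency in part (b). If $\gamma_T/\kappa_T$ is bounded along a subsequence, then $\Pr(M_T>2\gamma_T)$ is eventually bounded away from zero along it. Theorem 2(a) rules out the oracle property.

For part (c), a local maximizer with zero spare weights and $\psi$ interior to $\mathcal N$ has $\psi=\tilde\psi$ whp, by Lemma A.2(b). The derivative condition for a spare Frank weight then requires $Z_T(\xi)\le\gamma_T$ at the current Frank parameter $\xi$. But $\beta(\xi)$ is bounded away from zero on the Frank interval, and $\gamma_T=o(\kappa_T)$. By (B.5) and Lemma A.2(c), the probability that $Z_T(\xi)>\gamma_T$ for every Frank parameter tends to $\Pr(S_\rho>0)=1-\rho$. □

## REFERENCES

Battey, H., McCullagh, P., and Xiang, D. (2024), "Non-standard Boundary Behaviour in Two-Component Mixture Models," arXiv:2407.20162.

Cai, Z., and Wang, X. (2014), "Selection of Mixed Copula Model via Penalized Likelihood," *Journal of the American Statistical Association*, 109, 788–801.

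Fan, J., and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications* (Vol. II, 2nd ed.), New York: Wiley.

Fermanian, J.-D., and Poignard, B. (2024), "Sparse M-Estimators in Semi-parametric Copula Models," *Bernoulli*, 30; arXiv:2112.12351.

Gassiat, E., and van Handel, R. (2013), "Consistent Order Estimation and Minimal Penalties," *IEEE Transactions on Information Theory*, 59, 1115–1128.

Genest, C., Ghoudi, K., and Rivest, L.-P. (1995), "A Semiparametric Estimation Procedure of Dependence Parameters in Multivariate Families of Distributions," *Biometrika*, 82, 543–552.

Ghosal, S., and van der Vaart, A. W. (2001), "Entropies and Rates of Convergence for Maximum Likelihood and Bayes Estimation for Mixtures of Normal Densities," *The Annals of Statistics*, 29, 1233–1263.

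Hoeffding, W. (1951), "'Optimum' Nonparametric Tests," in *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, pp. 83–92.

Hoff, P. D., Niu, X., and Wellner, J. A. (2014), "Information Bounds for Gaussian Copulas," *Bernoulli*, 20, 604–622.

Hu, L. (2006), "Dependence Patterns Across Financial Markets: A Mixed Copula Approach," *Applied Financial Economics*, 16, 717–729.

Huang, T., Peng, H., and Zhang, K. (2017), "Model Selection for Gaussian Mixture Models," *Statistica Sinica*, 27, 147–169.

Keribin, C. (2000), "Consistent Estimation of the Order of Mixture Models," *Sankhyā*, Series A, 62, 49–66.

Kim, Y., and Kwon, S. (2012), "Global Optimality of Nonconvex Penalized Estimators," *Biometrika*, 99, 315–325.

Li, P., Chen, J., and Marriott, P. (2009), "Non-finite Fisher Information and Homogeneity: An EM Approach," *Biometrika*, 96, 411–426.

Lindsay, B. G. (1983), "The Geometry of Mixture Likelihoods: A General Theory," *The Annals of Statistics*, 11, 86–94.

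Liu, G., Long, W., Yang, B., and Cai, Z. (2022), "Semiparametric Estimation and Model Selection for Conditional Mixture Copula Models," *Scandinavian Journal of Statistics*, 49, 287–330.

Liu, Y. (2026), "Bayesian Heterogeneous Copula Mixtures With Nonparametric Margins: Consistency, Identifiability and Tail Asymmetry in Physical Fitness Data," arXiv:2610.08317.

Shorack, G. R., and Wellner, J. A. (1986), *Empirical Processes With Applications to Statistics*, New York: Wiley.

von Bahr, B., and Esseen, C.-G. (1965), "Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$," *The Annals of Mathematical Statistics*, 36, 299–303.

Yang, B., Cai, Z., Hafner, C. M., and Liu, G. (2022), "Time-Varying Mixture Copula Models With Copula Selection," *Statistica Sinica*, 32, 1049–1077.

Zolotarev, V. M. (1986), *One-Dimensional Stable Distributions*, Providence, RI: American Mathematical Society.
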